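# ON THE EXACT CONDITIONS FOR CONVEXITY IN THE NUMBER OF SET-UPS IN THE WAGNER-WHITIN MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $Y_n(m)$ be the least cost in the $n$-period uncapacitated Dynamic Lot Size model, with non-negative data, when exactly $m$ set-ups are paid for. This function is known to be convex for non-speculative unit costs. We determine all unit production and holding costs for which it is convex whatever the demands and set-up costs: a certain configuration of five periods must be absent. For any given unit costs, we also find the exact worst-case distance between consecutive points at which $Y_n$ meets its convex envelope. Stationary set-up costs turn out to give convexity for all unit costs, and for $n\ge4$ the supremum of the ratio of $Y_n$ to its envelope is $n-3$. A second necessary and sufficient condition covers the model with a constant capacity in every period but the first.

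**Keywords:** lot sizing, convexity, speculative costs, cardinality constraint.

---

Tunçel and Jackson[TJ91] proved that the optimal cost in the Dynamic Lot Size (DLS) model of Wagner and Whitin[WW58] is convex in the number of set-ups if unit production costs are stationary. The same is now known for non-speculative costs, under which producing a unit earlier never lowers its variable cost. Here we replace these sufficient conditions by a necessary and sufficient one, and we measure how far convexity can fail without it. We then find the corresponding condition when periods $2,\dots,n$ have a common capacity.

The strongest earlier results that we know of assume non-speculative costs. See Aghezzaf and Wolsey[AW92] for the linear program with a prescribed number of set-ups, van Hoesel and Wagelmans[HW00] for a parametric treatment, and Aggarwal, Schieber and Tokuyama[AST94] for the more general setting of paths with Monge weights. For facility location, de Vries, Posner and Vohra[VPV07] and Baïou, Barahona and Correa[BBC11] describe graphs on which a cardinality constraint preserves integrality. See Pochet and Wolsey[PW94] for the constant capacity model with non-speculative costs.

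We begin with the model. Period $j\in\{1,\dots,n\}$, $n\ge2$, has demand $d_j$, unit production cost $c_j$, set-up cost $K_j$ and unit holding cost $h_j$, all non-negative. We take $d_1>0$, so period 1 always has a set-up. Let $N=\{2,\dots,n\}$, and let $S\subseteq N$ be the set of the other set-up periods. Write $K(S)=\sum_{j\in S}K_j$, and likewise for other vectors. The cost of $S$ is

$$F(S)=K_1+K(S)+\min\sum_{j=1}^n(c_jP_j+h_jI_j),$$

where the minimum is subject to

$$I_0=0,\qquad I_j=I_{j-1}+P_j-d_j\ge0,\qquad P_j\ge0,\qquad P_j=0\ \text{ for } j\in N\setminus S.$$

The function of interest is

$$Y_n(m)=\min\{F(S):|S|=m-1\},\qquad m\in\{1,\dots,n\}.$$

Put $D_k=d_1+\dots+d_k$, $D_0=0$, and

$$p_j=c_j+\sum_{i=j}^nh_i .$$

We call $i$ *cheaper* than $j$, and $j$ *dearer* than $i$, if $p_i<p_j$. Both words are always meant strictly. Costs are non-speculative when $p_1\ge\dots\ge p_n$. The variable cost of a plan equals $\sum_jp_jP_j-\sum_jh_jD_j$, so

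$$F(S)=K_1+K(S)+\sum_{k=1}^nd_k\min\{p_j:j\in S\cup\{1\},\ j\le k\}-\sum_{j=1}^nh_jD_j.\tag{1}$$

A set-up is paid for even if it is idle. Requiring $P_j>0$ at every set-up would give the same value as an infimum. The formula used in [TJ91] requires more, namely that each demand be produced at the latest available set-up. Let $\tilde F$ and $\tilde Y_n$ denote the functions obtained from (1) under that rule. They equal $F$ and $Y_n$ for non-speculative costs, but not in general, and the three-period counterexample of [TJ91] concerns $\tilde Y_n$. Corollary 3 settles this variant as well.

Let $\bar Y_n$ be the largest convex function on $[1,n]$ that does not exceed $Y_n$. An integer $m$ with $\bar Y_n(m)=Y_n(m)$ is a *contact point*. The *width* of $Y_n$ is the largest difference between consecutive contact points. Thus $Y_n$ is convex exactly when its width is 1.

Next, we write $F$ as a covering cost. Only the periods in

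$$R=\{j:p_j<p_1\}$$

can lower the variable cost. For $0\le\theta<p_1$ let $Q(k,\theta)=\{j\le k:p_j\le\theta\}\subseteq R$, and let $\mathcal Q$ be the family of non-empty sets of this form. With square brackets denoting an indicator, the minimum in (1) equals $\int_0^{p_1}[S\cap Q(k,\theta)=\emptyset]\,d\theta$. Therefore

$$F(S)=F_0+K(S)+\sum_{Q\in\mathcal Q}w_Q\,[S\cap Q=\emptyset],\tag{2}$$

where $F_0$ is a constant and $w_Q\ge0$. Each $Q(k,\theta)$ is unchanged by a small increase in $\theta$, so all $w_Q$ are positive if all demands are. On $[0,1]^N$ define the convex function

$$L(y)=F_0+\sum_{j\in N}K_jy_j+\sum_{Q\in\mathcal Q}w_Q\,(1-y(Q))^+ .$$

It agrees with $F$ on incidence vectors. It is the value of the facility location relaxation when the set-up variables are fixed at $y$. The following is a form of the integrality theorem of Krarup and Bilde[KB77], and we include a proof for completeness.

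**Proposition 1.** *For each $y\in[0,1]^N$ there is a random set $S\subseteq N$ with $\Pr(j\in S)=y_j$ for all $j$ and $\mathbb E\,F(S)=L(y)$. Consequently,*

$$\bar Y_n(m)=\min\{L(y):y\in[0,1]^N,\ y(N)=m-1\}.$$

**Proof:** On the probability space $[0,1)$, decide the periods $j=2,\dots,n$ in turn. When $j$ is reached, let $\pi$ be the least $p_i$ over period 1 and the periods already selected. Select $j$ on an event $E_j$ of probability $y_j$, chosen so that every value of $\pi$ on $E_j$ is at least every value of $\pi$ off $E_j$.

For $\theta<p_1$, the event that $S$ misses $Q(j-1,\theta)$ is $\{\pi>\theta\}$. It contains $E_j$ or is contained in it. If it has probability $x$ and $p_j\le\theta$, then $S$ misses $Q(j,\theta)$ with probability $(x-y_j)^+$. By induction, $S$ misses each $Q\in\mathcal Q$ with probability $(1-y(Q))^+$, which proves the first claim.

By Jensen's inequality, the displayed minimum is at least $\bar Y_n(m)$. It is also convex in $m$ and at most $Y_n(m)$, so equality holds. □

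We now introduce the quantity that governs convexity. Let $U\subseteq R$. A period $j\in U$ is a *pivot* of $U$ if $U$ contains

- a period earlier and cheaper than $j$,
- a period earlier and dearer than $j$, and
- a period later and cheaper than $j$.

A *relay* in $U$ is a sequence of one or more ordered pairs, each consisting of two distinct periods of $U$. Each pair after the first is obtained from its predecessor by replacing the dearer member with a period that is cheaper than that member and later than both members. The *score* of a relay is the number of replacements in the first position minus the number in the second. Let $\gamma(U)$ be the largest score of a relay in $U$, or 1 if no score exceeds 1, and put

$$\gamma=\gamma(R).$$

This number depends only on the relative order of $p_1,\dots,p_n$. Relays are paths in an acyclic digraph with $O(n^2)$ nodes and $O(n^3)$ arcs, so $\gamma$ can be computed in $O(n^3)$ time.

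For $T\subseteq R$, let $G(T)$ be the graph on $T$ whose edges are the two-element sets of the form $Q\cap T$, $Q\in\mathcal Q$.

**Proposition 2.** *(a) If $U$ has $q$ pivots, then $\gamma(U)\le q+1$. Moreover, $\gamma(U)=1$ if and only if $q=0$.*

*(b) Let $T\subseteq R$ and $|T|\ge2$. Then $G(T)$ is a forest. It is connected if and only if $T$ is the set of periods of a relay. In that case its colour classes are the sets $A$ and $B$ of periods occurring in the first and the second position, and the score is $|A|-|B|$.*

**Proof:** (a) The score is at most one more than the number of times that a first-position replacement is immediately followed by another. If $(a,b),(j,b),(l,b)$ are consecutive pairs, then $b$, $a$ and $l$ show that $j$ is a pivot. Different occurrences give different periods $j$, so $\gamma(U)\le q+1$. Conversely, a pivot and its three witnesses form such a relay, of score 2.

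(b) Let $T=\{t_1<\dots<t_s\}$. Call a pair *leading* in $\{t_1,\dots,t_r\}$ if both its members are cheaper than all other members of that set. There is at most one such pair. By the definition of $\mathcal Q$, an earlier period $u$ is adjacent to $t_r$ exactly when $\{u,t_r\}$ is leading in $\{t_1,\dots,t_r\}$. Each vertex thus has at most one earlier neighbour, so $G(T)$ is a forest. It is connected exactly when, for every $r\ge2$, the set $\{t_1,\dots,t_r\}$ has a leading pair $e_r$ containing $t_r$.

Suppose this holds, and let $e_r=\{u,t_r\}$ with $r\ge3$. Then $u$ is the unique cheapest member of $\{t_1,\dots,t_{r-1}\}$. Hence $e_{r-1}=\{u,v\}$, where $v$ is dearer than both $u$ and $t_r$. So $e_2,\dots,e_s$, suitably ordered, form a relay.

Conversely, induction shows that each pair of a relay contains the latest period seen so far and is leading among the periods seen so far. The pairs of the relay are therefore the edges of $G(T)$, and $G(T)$ is connected. Each pair has one end in $A$ and one in $B$, and each replacement adds one period to the corresponding class. □

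The smallest horizon that admits a pivot already shows the effect of one.

**Example:** Let $n=5$, $h_j=0$ and $d_j=2$ for all $j$, $c=(4,0,3,2,1)$ and $K=(0,23,1,1,1)$. Period 4 is a pivot, and the relay $(3,2),(4,2),(5,2)$ has score 2. The variable cost is 8 if $2\in S$. If $2\notin S$, its least values for $|S|=0,1,2,3$ are $40,32,30,28$. Hence

$$(Y_5(1),\dots,Y_5(5))=(40,31,32,31,34).$$

This function has width 2 and is not even unimodal. □

The next proposition produces such examples in general. We state it for an arbitrary variable cost $V$, so that it also applies with capacities.

**Proposition 3.** *Let $V$ be a real function on the subsets of $N$, and let $T\subseteq N$ be the disjoint union of non-empty sets $A$ and $B$. Suppose that*

$$V(S)=V_0+\sum_{X\in\mathcal X}v_X[S\cap X=\emptyset]\qquad\text{for all }S\subseteq T,$$

*where $\mathcal X$ is a family of non-empty subsets of $T$ and all $v_X>0$. Suppose also that every $X\in\mathcal X$ with $|X|\ge2$ meets both $A$ and $B$, and that the two-element members of $\mathcal X$ form a connected graph on $T$. Then there are $K_j\ge0$ for which $A$ and $B$ are the only minimizers of $K(S)+V(S)$ over $S\subseteq N$.*

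**Proof:** For $j\notin T$, take $K_j$ so large that no minimizer contains $j$. For $j\in T$, let $K_j$ be the sum of $v_X/|X|$ over the sets $X\in\mathcal X$ with $j\in X$ and $|X|\le2$. For $S\subseteq T$, the objective is then a constant plus

$$\sum_{|X|=2}\frac{v_X}{2}\,\big|\,|S\cap X|-1\,\big|+\sum_{|X|\ge3}v_X[S\cap X=\emptyset].$$

Both sums are non-negative and vanish at $A$ and $B$. By connectedness, the first vanishes nowhere else. □

We can now prove the main result. Call $j\in R$ *undominated* if no period $i$ with $2\le i<j$ has both $p_i\le p_j$ and $K_i\le K_j$.

**Theorem 1.** *Fix the unit production and holding costs of the uncapacitated DLS model.*

*(a) For all demands and set-up costs, the width of $Y_n$ is at most $\gamma(U)\le\gamma$, where $U$ is the set of undominated periods.*

*(b) For any positive demands, there are set-up costs for which the width equals $\gamma$. If $\gamma\ge2$, they can be chosen so that $Y_n$ has exactly two minimizers, at distance $\gamma$.*

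*(c) $Y_n$ is convex for all demands and set-up costs if and only if $R$ has no pivot, that is, if and only if there are no periods $i,i',j,l$ with*

$$i<j,\qquad i'<j<l,\qquad \max\{p_i,p_l\}<p_j<p_{i'}<p_1 .$$

**Proof:** (a) Let $m_1<m_2$ be consecutive contact points with $m_2-m_1\ge2$. The envelope is affine on $[m_1,m_2]$. Subtract its slope there from every $K_j$, $j\in N$. Some $K_j$ may become negative, but $U$, the contact points and Proposition 1 are unaffected.

Now $Y_n$ attains its minimum at $m_1$ and $m_2$ and nowhere between them. Every minimizer $S$ of $F$ is therefore *small* ($|S|\le m_1-1$) or *large* ($|S|\ge m_2-1$), and both kinds occur.

Let $Z=\{j\in N:K_j\le0\}$. Adding a member of $Z$ to a minimizer gives a minimizer, which is of the same kind because $m_2-m_1\ge2$. So there are minimizers of each kind that contain $Z$. Among those of a given kind, choose $S$ with the least sum of elements.

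We claim that $S\subseteq Z\cup U$. Let $j\in S\setminus Z$, so that $K_j>0$. Then $j\in R$, and no earlier $i\in S$ has $p_i\le p_j$, since otherwise deleting $j$ would lower the cost. If $j\notin U$, there is thus an $i\notin S$ with $2\le i<j$, $p_i\le p_j$ and $K_i\le K_j$. Exchanging $j$ for $i$ gives a minimizer of the same size and smaller sum. This contradiction proves the claim.

Let $\Pi$ be the set of minimizers of $L$ on the face

$$\Phi=\{y\in[0,1]^N:\ y_j=1\text{ for }j\in Z,\ \ y_j=0\text{ for }j\notin Z\cup U\}.$$

By Proposition 1 and the convexity of $L$, the set $\Pi$ is the convex hull of the incidence vectors of the minimizers $S$ with $Z\subseteq S\subseteq Z\cup U$. The graph of a polytope is connected, so some edge $e$ of $\Pi$ joins a small set $S_1$ to a large set $S_2$. Put

$$A=S_2\setminus S_1,\qquad B=S_1\setminus S_2,\qquad T=A\cup B.$$

Then $T\subseteq U$ and $|A|-|B|\ge m_2-m_1$.

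Let $G'$ be the graph on $T$ formed by the edges of $G(T)$ that join $A$ to $B$. We show that $G'$ is connected. (The argument is modelled on the adjacency criterion of Chvátal[Ch75] for stable sets; see Aguilera, Katz and Tolomei[AKT14] for set covers.) Let $W$ be a component of $G'$. Let $z$ equal $1$ on $A\cap W$, $-1$ on $B\cap W$ and $0$ elsewhere, and let $y$ be the midpoint of $e$.

Consider any $Q\in\mathcal Q$ with $w_Q>0$ and $y(Q)=1$. Since $L$ is constant on $e$ and each of its terms is convex, each term is affine on $e$. This rules out $\{|S_1\cap Q|,|S_2\cap Q|\}=\{0,2\}$, so both numbers equal 1. Hence $Q\cap T$ is empty or is an edge of $G'$, and in either case $z(Q)=0$.

It follows that $L(y+\varepsilon z)$ is affine in $\varepsilon$ near 0. For small $|\varepsilon|$ the point $y+\varepsilon z$ lies in $\Phi$, and $y$ is a minimizer, so $y\pm\varepsilon z\in\Pi$. As $e$ is a face of $\Pi$, both points lie on $e$. Thus $z$ is parallel to $e$, which gives $W=T$.

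So $G'$ is a connected spanning subgraph of the forest $G(T)$, and the two coincide. The colour classes of this tree are $A$ and $B$. By Proposition 2(b), after exchanging the two positions if necessary, some relay in $U$ has score $|A|-|B|$. Hence $m_2-m_1\le\gamma(U)$.

(b) If $\gamma=1$, this follows from (a). Otherwise take a relay of score $\gamma$, with $T$, $A$ and $B$ as in Proposition 2(b). Let $\mathcal X$ consist of the non-empty sets $Q\cap T$, $Q\in\mathcal Q$. They all have positive weight in (2).

If $Q(k,\theta)\cap T$ has at least two elements, decreasing $k$ until two remain shows that it contains an edge of $G(T)$. It therefore meets both $A$ and $B$. Proposition 3 now gives set-up costs for which $Y_n$ is minimized exactly at $|B|+1$ and $|A|+1$. These are consecutive contact points at distance $\gamma$, and by (a) the width is no larger.

(c) Combine (a), (b) and Proposition 2(a). □

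Under non-speculative costs no period has an earlier cheaper one, so Theorem 1(c) contains the earlier convexity theorems for $Y_n$. It also covers every *valley-shaped* sequence $p$, meaning one that is first non-increasing and then non-decreasing. Some oscillating sequences qualify too, such as $(7,3,4,2,5,1,6)$. Part (a) shows, in addition, that the stationarity hypothesis of [TJ91] can be moved from the unit costs to the set-up costs.

**Corollary 1.** *If $K_2\le\dots\le K_{n-1}$, and in particular if set-up costs are stationary, then $Y_n$ is convex for all unit costs and demands.*

**Proof:** A pivot $j$ of $U$ would satisfy $j\le n-1$ and have an earlier cheaper period $i\ge2$. Then $K_i\le K_j$, contradicting $j\in U$. Hence $\gamma(U)=1$. □

**Corollary 2.** *For all $m$, $Y_n(m)\le\gamma\,\bar Y_n(m)$. If $n\ge4$, then $\gamma\le n-3$, and no factor smaller than $n-3$ is valid for all $n$-period instances.*

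**Proof:** Let $m$ lie strictly between consecutive contact points $m_1<m_2$, with optimal sets $S_1$ and $S_2$. Add $m-m_1$ members of $S_2\setminus S_1$ to $S_1$. This raises the cost by at most $K(S_2)\le Y_n(m_2)$, so

$$Y_n(m)\le Y_n(m_1)+Y_n(m_2).$$

By Theorem 1(a), $\bar Y_n(m)$ is a convex combination of these two non-negative values with both weights at least $1/\gamma$. This proves the inequality. All pivots lie in $\{4,\dots,n-1\}$, so $\gamma\le n-3$ by Proposition 2(a). Instances approaching this factor are given in the appendix. □

**Corollary 3.** *Fix the unit costs and any positive demands. The variant $\tilde Y_n$ is convex for all set-up costs if and only if $p_1\ge\dots\ge p_{n-1}$.*

**Proof:** Adding a constant to all $K_j$ changes $\tilde Y_n$ by a linear function, so we may ignore their signs.

Suppose $p_1\ge\dots\ge p_{n-1}$. The cost $c_n$ enters $\tilde F(S)$ only through the term $d_np_n$, and only when $n\in S$. We may thus change $c_n$ so that $p_n=p_{n-1}$ and compensate in $K_n$. Then $\tilde Y_n=Y_n$, and there is no pivot.

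Suppose instead that $p_i<p_{i+1}$ with $i\le n-2$, and let $J=\{i\}\setminus\{1\}$. Then

$$\tilde F(J)+\tilde F(J\cup\{i+1,n\})-\tilde F(J\cup\{i+1\})-\tilde F(J\cup\{n\})=d_n(p_i-p_{i+1})<0.$$

Choose $K_{i+1}$ and $K_n$ so that the two subtracted values are equal. Make $K_i$ very negative if $i>1$, and make the remaining $K_j$, $j\in N$, very large. All four sets are then optimal for their sizes, and $\tilde Y_n$ is not convex. □

We turn to capacities. Impose $P_j\le C$ for $j\in N$, where $C>0$. Period 1 remains uncapacitated and plays the role of a purchase of initial stock. Let $F^C$ and $Y_n^C$ be the resulting functions.

Call $j\in R$ a *peak* if some earlier period and some later period are cheaper than $j$. A peak $j$ is *slight* if the only earlier cheaper period is $\min R$ and there is only one later cheaper period.

**Theorem 2.** *Fix the unit production and holding costs, and let periods $2,\dots,n$ have capacity $C$. Then $Y_n^C$ is convex for all demands, all set-up costs and all $C>0$ if and only if every peak is slight. In particular, $Y_n^C$ is convex whenever $p$ is valley-shaped.*

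**Proof:** Let $R_\theta=Q(n,\theta)$, and for $W\subseteq N$ let

$$\delta(W)=\max_{0\le k\le n}\big(D_k-C\,|W\cap[1,k]|\big).$$

This is the least amount of demand that production in $W$ alone must leave unmet. A greedy argument (see appendix) gives

$$F^C(S)=K_1+K(S)+\int_0^{p_1}\delta(S\cap R_\theta)\,d\theta-\sum_{j=1}^nh_jD_j.\tag{3}$$

*Sufficiency.* Periods of $N\setminus R$ contribute only their set-up costs. The sum of the $q$ smallest of these costs is convex in $q$, and an infimal convolution of convex sequences is convex. We may therefore restrict attention to subsets of $R$. Given $S_1,S_2\subseteq R$ with $|S_2|=|S_1|+2$, it suffices to find two subsets of $R$ of size $|S_1|+1$ whose costs sum to at most $F^C(S_1)+F^C(S_2)$.

We use the alternating split of [TJ91]. Let $T$ be the symmetric difference of $S_1$ and $S_2$, which has even size. Put $S_1\cap S_2$ into both $S^+$ and $S^-$, and deal the members of $T$ to them alternately in increasing order. The new sets have the required size and the same total set-up cost. We claim that

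$$\delta(S^+\cap X)+\delta(S^-\cap X)\le\delta(S_1\cap X)+\delta(S_2\cap X)\tag{4}$$

whenever the members of $T\cap X$ alternate between $S^+$ and $S^-$. This is the known discrete midpoint convexity of a maximum function (see Murota[Mu03] and Yu and Küçükyavuz[YK25]), and it can be checked directly.

Let $\alpha_k=|S_1\cap X\cap[1,k]|$, $\beta_k=|S_2\cap X\cap[1,k]|$ and $\sigma_k=\alpha_k+\beta_k$. The corresponding counts are $\lfloor\sigma_k/2\rfloor$ for one of the new sets and $\lceil\sigma_k/2\rceil$ for the other. Let their maxima in (4) be attained at $k$ and $k'$, respectively. Then

$$\left\lfloor\frac{\sigma_k}2\right\rfloor+\left\lceil\frac{\sigma_{k'}}2\right\rceil\ge\left\lfloor\frac{\sigma_k+\sigma_{k'}}2\right\rfloor\ge\min\{\alpha_k+\beta_{k'},\ \alpha_{k'}+\beta_k\}.$$

Multiplying by $-C$ and adding $D_k+D_{k'}$ proves (4).

If every $R_\theta$ consists of consecutive members of $R$, then (4) holds for every $X=R_\theta$, and (3) completes the argument. This includes all cases without a peak. The remaining case, in which a slight peak splits some $R_\theta$, is treated in the appendix.

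*Necessity.* Let $j$ be a peak that is not slight. We choose a set $T=\{t_1<t_2<t_3<t_4\}\subseteq R$, put $C=3$ and $d_1=1$, and give zero demand to the other periods outside $T$. For $W\subseteq T$, write $\langle12\rangle$ for $[W\cap\{t_1,t_2\}=\emptyset]$, and similarly for other index sets. There are two cases.

First, suppose $j$ has an earlier cheaper period $i\ne\min R$. Take $T=\{\min R,i,j,l\}$, where $l$ is later and cheaper than $j$, and give these periods the demands $2,1,1,1$. Direct evaluation yields

$$\delta(W)=1+2\langle1\rangle+\langle12\rangle+\langle23\rangle+\langle234\rangle .$$

By (3), the variable cost has the form required in Proposition 3. Here $\mathcal X$ consists of the non-empty intersections of the four displayed sets with the sets $R_\theta$.

Any $R_\theta$ containing $t_3$ also contains $t_2$, so every member of $\mathcal X$ of size at least two contains $t_2$. The pairs $\{t_1,t_2\}$ and $\{t_2,t_3\}$ arise from $R_\theta=R$, and $\{t_2,t_4\}$ arises from $\theta=\max\{p_i,p_l\}$. Thus Proposition 3 applies with $B=\{t_2\}$ and $A=T\setminus B$.

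Second, suppose $j$ has two later cheaper periods $l<l'$. Take $T=\{i,j,l,l'\}$, where $i$ is earlier and cheaper than $j$, and use the demands $2,0,2,1$. Now

$$\delta(W)=1+2\langle1\rangle+\langle123\rangle+\langle23\rangle+\langle234\rangle .$$

Define $\mathcal X$ in the same way. Any $R_\theta$ containing $t_2$ contains all of $T$, so every member of $\mathcal X$ of size at least two contains $t_3$. The pair $\{t_2,t_3\}$ arises from $R_\theta=R$. The pairs $\{t_1,t_3\}$ and $\{t_3,t_4\}$ arise from $\theta=\max\{p_i,p_l,p_{l'}\}$. Thus Proposition 3 applies with $B=\{t_3\}$ and $A=T\setminus B$.

In both cases there are set-up costs for which $Y_n^C$ is minimized exactly at $m=2$ and $m=4$, so it is not convex. □

The two theorems show that speculation alone does not destroy convexity. What matters is the order in which cheap and dear periods occur, and capacities narrow the admissible orders. For instance, $p=(7,3,4,2,5,1,6)$ satisfies the condition of Theorem 1(c) but not that of Theorem 2. By Proposition 1, the uncapacitated results are also statements about the facility location relaxation with a prescribed number of set-ups. Its value is exact for all $m$, demands and set-up costs precisely when there is no pivot, and its worst-case integrality gap is $n-3$ for $n\ge4$. We have not determined the corresponding conditions with backlogging or with a capacitated first period.

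## Appendix

**Details in the proof of Corollary 2**

Let $n\ge4$ and $M>1$. Let all holding costs be zero, let $K_2=1$, and let the other set-up costs be zero. Put

$$c_1=1,\quad d_1=M^{-1},\qquad c_2=d_2=0,\qquad c_j=M^{-2j},\quad d_j=M^{2j-1}\quad(j\ge3).$$

The sets $\{2\}$ and $\{3,\dots,n\}$ give $Y_n(2)\le1+1/M$ and $Y_n(n-1)\le(n-1)/M$. Therefore

$$\bar Y_n(n-2)\le\frac{1}{n-3}\,Y_n(2)+\frac{n-4}{n-3}\,Y_n(n-1)\le\frac1{n-3}+\frac nM .$$

A set $S$ of size $n-3$ that contains period 2 costs at least 1. If it does not contain period 2, it also omits some $j\ge3$. Then $d_j$ is produced at a unit cost of at least $M^{-2(j-1)}$, for a total of at least $M$. Hence $Y_n(n-2)\ge1$, and letting $M\to\infty$ shows that the factor $n-3$ cannot be lowered.

**Details in the proof of Theorem 2**

*Formula (3).* For any plan,

$$\sum_jp_jP_j=\int_0^\infty\sum_{j:\,p_j>\theta}P_j\,d\theta .$$

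If the plan is feasible for $S$, the inner sum is at least $\delta(S\cap R_\theta)$ for $\theta<p_1$, and at least 0 for $\theta\ge p_1$. We construct a plan that attains all these bounds at once.

Consider the network in which a source feeds the production periods, and each production period can supply the demands of the same and later periods. By the max-flow min-cut theorem, the periods of $W\subseteq N$ can supply exactly

$$\rho(W)=\min_{0\le k\le n}\big(C\,|W\cap[1,k]|+D_n-D_k\big)=D_n-\delta(W)$$

units. Open the periods of $S\cap R$ in non-decreasing order of $p_j$, and period 1 last. After each opening, augment the current flow to a maximum flow. A simple augmenting path never reduces the flow on an arc leaving the source. In the final plan, therefore, the periods of $S\cap R_\theta$ produce exactly $\rho(S\cap R_\theta)$ for every $\theta<p_1$. Total production is $D_n$, and no period dearer than period 1 is used. This proves (3).

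*Slight peaks.* Suppose every peak is slight and some $R_\theta$ does not consist of consecutive members of $R$. A member of $R\setminus R_\theta$ lying between two members of $R_\theta$ is a peak. Since it is slight, $R_\theta=\{r,l\}$ with $r=\min R$. The sets $R_\theta$ are nested, so this pair $X_0=\{r,l\}$ is the same for all such $\theta$.

Every $R_\theta$ is then a subset of $X_0$ or an initial segment of $R$. Inequality (4) holds for all of them except possibly $X_0$. Put $\Delta=D_n-D_{r-1}$.

Suppose $\Delta\ge2C$. Then $\rho(\emptyset)=0$, $\rho(\{r\})=C$, $\rho(\{l\})=\min\{C,\,D_n-D_{l-1}\}$, and

$$\rho(X_0)=\min\{\Delta,\ C+D_n-D_{l-1},\ 2C\}=\rho(\{r\})+\rho(\{l\}).$$

So $\rho$ is additive on the subsets of $X_0$, and (4) holds for $X_0$ with equality.

Suppose $\Delta<2C$. For $W\subseteq R$, any term of $\delta(W)$ with $|W\cap[1,k]|\ge2$ is less than $D_{r-1}$, which is the term for $k=r-1$. Hence $\delta(W)$ depends only on the first two members of $W$. Let $x_1<x_2$ be the first two members of $S_2$.

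If $S_2\setminus S_1$ contains a period $j\notin\{x_1,x_2,l\}$, then $j\notin X_0$. Every $R_\theta$ containing $j$ is thus an initial segment of $R$ and contains $x_1$ and $x_2$. By (3), deleting $j$ from $S_2$ leaves its variable cost unchanged. Adding $j$ to $S_1$ does not raise its variable cost. So $S_1\cup\{j\}$ and $S_2\setminus\{j\}$ are the two sets required.

Otherwise $S_2\setminus S_1\subseteq\{x_1,x_2,l\}$, and so $|T|\in\{2,4\}$. Alternation on $T\cap X_0$ can fail only if $r$ and $l$ both lie in $T$ and are dealt to the same set. This forces $|T|=4$, and hence $S_2\setminus S_1=\{x_1,x_2,l\}$ with $x_1<x_2<l$. As $r$ is the first member of $T$, the period $l$ must be the third, so $x_1=r$. Thus $X_0\subseteq S_2\setminus S_1$, and for $X=X_0$ both sides of (4) equal $\delta(X_0)+\delta(\emptyset)$. Inequality (4) therefore holds for every $R_\theta$, and $S^+$ and $S^-$ are the two sets required.
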